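# The Smoothness Threshold for Local Minima in Problems with First Order State Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Russak's second order necessary condition for the state constraints $\psi^\alpha(t,x)\le 0$ uses only variations which leave a constraint unchanged wherever its multiplier $\mu_\alpha$ is not locally constant. We ask what kind of local minimum this condition tests. We assume smooth data, Russak's rank condition, and a normal extremal whose control is continuous and piecewise of Hölder class $r$. We compute the best constant of quadratic growth among arcs whose controls are close in the Hölder norm of order $r$. It is the smaller of two numbers. One is the lower bound of Russak's second variation. The other is a Legendre constant in which a constraint counts only where its multiplier decreases at least like the $r$-th power of the elapsed time. Nothing is assumed about the contact sets or the sign of $H_{uu}$. For analytic data and piecewise analytic extremals the second number drops out when $r$ is large. For smooth data it need not. Every positive integer occurs as the least order for which an arc is a local minimum.

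## 1. Introduction

Consider arcs

$$a:\qquad x(t)\in\mathbb R^N,\qquad u(t)\in\mathbb R^K,\qquad t^0\le t\le t^1 .$$

An arc is *admissible* if

$$\dot x=f(t,x,u),\qquad \psi^\alpha(t,x)\le0\quad(\alpha=1,\dots,m), \tag{1a}$$

$$g_\gamma\le0\quad(1\le\gamma\le q'),\qquad g_\gamma=0\quad(q'<\gamma\le q), \tag{1b}$$

where $g_\gamma=g_\gamma(x(t^0),x(t^1))$. We wish to minimize $g_0(x(t^0),x(t^1))$. The basic problem of Russak [1] takes this form when its integrals and parameters are made into state variables.

Russak proved that along a normal solution the second variation is non-negative on a class $Y$. A variation in $Y$ has $\delta\psi^\alpha=0$ wherever the monotone multiplier $\mu_\alpha$ is not locally constant. On a boundary arc where $\mu_\alpha$ decreases, his inequality therefore gives the Legendre condition $H_{uu}\le0$ only in directions tangent to the boundary. A weak minimum requires it in all directions. So even the strict form of his inequality does not give a weak minimum, and we ask which minimum it does give.

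Call an arc a *minimum of order $r$* if it minimizes among arcs whose initial states are close to its own and whose controls are close in the Hölder norm of order $r$. Order zero is the weak minimum. Without state constraints all orders lead to the same second order conditions.

With state constraints they do not. An excursion from the boundary lasting a time $w$, with control amplitude $\epsilon w^r$, can gain about $\epsilon^2w^{2r+1}$ from a negative Legendre term. It pays about $\epsilon w^{r+1}$ times the decrease of $\mu_\alpha$ during the excursion. This suggests comparing that decrease with $w^r$.

Theorem 3.1 shows that this comparison is the only additional condition. It assumes smooth data, the rank condition of [1], and a normal extremal whose control is continuous and piecewise of class $r$. It gives an exact formula for the constant of quadratic growth of order $r$, and hence necessary and sufficient conditions without a gap. As one consequence, suppose that there is a single constraint, that Russak's second variation is coercive, and that the full Legendre condition fails at every time. Then the arc is a minimum of order $r>0$ exactly when $\mu$ has an inverse which is Hölder continuous with exponent $1/r$.

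The no-gap theory of Bonnans and Hermant [4], [5] assumes the strengthened Legendre–Clebsch condition in all directions and finitely many junctions. The sufficiency theorem of Bonnans, de la Vega and Dupuis [6] needs the same Legendre condition. Aronna, Bonnans and Goh [7] treat a scalar control with $H_{uu}\equiv0$. The abstract conditions of Christof and Wachsmuth [8] can dispense with Legendre forms, but they measure neighborhoods and growth in one norm. For pointwise control constraints, Dunn [9] studied how zeros of the multiplier affect $L^2$ and $L^\infty$ local optimality. Brezis and Nirenberg [10] proved for semilinear functionals that local minima in two different topologies coincide.

The case $r=0$ of our theorem is essentially the familiar criterion for weak minima. To our knowledge the dependence on $r$, and sufficient conditions for state constraints which allow the Legendre condition to fail across the boundary, are new.

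Several tools are borrowed. The imbedding in Section 4 follows [1], [2], and the truncation there is the usual one from the theory of polyhedric sets [13]. Section 6 uses the indirect method of Hestenes [3]. The main estimate, Lemma 8.1, is a weighted relative of Glaeser's inequality [11]. We prove it with a stopping time argument of the kind used by Fefferman and Phong [12].

## 2. The Problem and Its Multipliers

Fix $r\ge0$ and a division of $[t^0,t^1]$ into finitely many closed intervals, called *pieces*. If $r>0$, write $r=k+\sigma$ with $k$ an integer and $0<\sigma\le1$. Let $B^r$ be the space of functions which are of class $C^{k,\sigma}$ on each piece. The norm $\|v\|_r$ is the largest of the usual $C^{k,\sigma}$ norms on the pieces. Thus $r=1$ means piecewise Lipschitz. Let $B^0=L^\infty$.

Let $a_0:\ x_0(t),u_0(t)$ be an admissible arc with $u_0$ continuous and in $B^r$. The functions $f,\psi,g_\gamma$ are assumed to be of class $C^\infty$ near this arc. Omitted arguments are taken along $a_0$. Put

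$$\phi^\alpha=\psi^\alpha_t+\psi^\alpha_xf,\qquad S^\alpha=\{t:\psi^\alpha(t,x_0(t))=0\}.$$

Following [1], we assume that

$$\phi_u(t)\ \text{ has rank } m\qquad(t^0\le t\le t^1). \tag{2}$$

We also assume that $a_0$ is an *extremal*. By this we mean that there are constants $\lambda_\gamma,\kappa_\alpha$, a $C^1$ function $p(t)$ and continuous functions $\mu_\alpha(t)$ such that, with

$$H=p\cdot f-\mu\cdot\phi,\qquad G(x^0,x^1)=g_0+\sum_{\gamma\ge1}\lambda_\gamma g_\gamma+\kappa\cdot\psi(t^0,x^0),$$

we have

$$\dot p=-H_x,\qquad H_u=0,\qquad p(t^0)=G_{x^0},\qquad p(t^1)=-G_{x^1}, \tag{3a}$$

$$\lambda_\gamma\ge0,\qquad\lambda_\gamma g_\gamma=0\qquad(1\le\gamma\le q'), \tag{3b}$$

$$\nu_\alpha:=-d\mu_\alpha+(\kappa_\alpha-\mu_\alpha(t^0))\delta_{t^0}+\mu_\alpha(t^1)\delta_{t^1}\ \text{ is a non-negative measure on } S^\alpha. \tag{3c}$$

These are the first order conditions in the form used in [1], [2]. In particular $\mu_\alpha$ is non-increasing. For an interval $I$ we write $|I|$ for its length and $\mu_\alpha[I]\ge0$ for the decrease of $\mu_\alpha$ on it. All intervals have positive length.

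A *variation* is a pair $h=(\xi,v)$ in $X=\mathbb R^N\times L^2$. Let $X^r=\mathbb R^N\times B^r$ and

$$\|h\|^2=|\xi|^2+\int|v|^2dt,\qquad\|h\|_r=|\xi|+\|v\|_r .$$

Let $y_h$ solve $\dot y=f_xy+f_uv$, $y(t^0)=\xi$. Put $e_h=(y_h(t^0),y_h(t^1))$, $\delta g_\gamma(h)=g_\gamma'e_h$ and $\delta\psi(h)=\psi_xy_h$. Then

$$\frac d{dt}\delta\psi(h)=\phi_xy_h+\phi_uv. \tag{4}$$

The second variation of [1] is

$$Q(h)=G''(e_h,e_h)-\int\big[H_{xx}(y_h,y_h)+2H_{xu}(y_h,v)+H_{uu}(v,v)\big]dt. \tag{5}$$

Let $Z$ be the space of absolutely continuous $\mathbb R^m$-valued functions $d$ with $\dot d\in L^2$, normed by $|d(t^0)|+\|\dot d\|_{L^2}$. Define $Z^r$ in the same way with $\dot d\in B^r$.

For small $h\in X^r$, let $x(t)$ be the solution of $\dot x=f(t,x,u_0+v)$ with $x(t^0)=x_0(t^0)+\xi$. We call $h$ admissible when this arc is admissible. Increments from $a_0$ to this arc are denoted by $\Delta$, and we put

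$$\zeta(h)=\Delta\psi,\qquad D(h)=-\sum_\alpha\int\zeta^\alpha(h)\,d\nu_\alpha .$$

If $h$ is admissible, then $\zeta^\alpha(h)\le0$ on $S^\alpha$, and so $D(h)\ge0$.

**Lemma 2.1.** *The maps $\zeta:X^r\to Z^r$ and $\Delta g_\gamma:X^r\to\mathbb R$ are smooth near $0$, with derivatives $\delta\psi$ and $\delta g_\gamma$ at $0$. As $\|h\|_0\to0$,*

$$\|\zeta(h)-\delta\psi(h)\|_Z+\sum_\gamma|\Delta g_\gamma(h)-\delta g_\gamma(h)|=O(\|h\|_0\|h\|), \tag{6}$$

$$\Delta g_0(h)=\tfrac12Q(h)+D(h)-\sum_{\gamma\ge1}\lambda_\gamma\Delta g_\gamma(h)+o(\|h\|^2). \tag{7}$$

*Proof.* Composition with a $C^\infty$ function is a smooth operation on $B^r$. The first statement follows from this, the implicit function theorem, and the relation $\dot\zeta=\Delta\phi$.

Gronwall's inequality gives $\max|\Delta x|=O(\|h\|)$ and $\max|\Delta x-y_h|=O(\|h\|^2)$. By (4),

$$\dot\zeta-\frac d{dt}\delta\psi(h)=\phi_x(\Delta x-y_h)+O(|\Delta x|^2+|v|^2),$$

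and (6) follows.

By (3c) and integration by parts, $-D=\kappa\cdot\zeta(t^0)+\int\mu\cdot\Delta\phi\,dt$. Substitute $\mu\cdot\Delta\phi=p\cdot\Delta\dot x-\Delta H$, integrate by parts again, and use (3a). The result is

$$\Delta g_0+\sum\lambda_\gamma\Delta g_\gamma-D=\Delta G-G'\big(\Delta x(t^0),\Delta x(t^1)\big)-\int(\Delta H-H_x\Delta x-H_uv)\,dt .$$

Taylor's formula now gives (7). ∎

## 3. Normality and Minima of Order r

Let $\Gamma$ be the set of indices $\gamma\ge1$ with $g_\gamma=0$ on $a_0$. We call $a_0$ *normal* if the vectors $(\delta g_\gamma(h))_{\gamma\in\Gamma}$ fill $\mathbb R^\Gamma$ as $h$ ranges over the variations with $\delta\psi^\alpha(h)=0$ on $S^\alpha$ for all $\alpha$. An arc which is normal in the sense of [1] has this property.

Let $Y$ be the cone of $h\in X$ such that

$$\delta\psi^\alpha(h)\le0\ \text{ on }S^\alpha,\qquad\delta\psi^\alpha(h)=0\ \text{ on }\operatorname{supp}\nu_\alpha, \tag{8a}$$

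$$\delta g_\gamma(h)\le0\ \text{ and }\ \lambda_\gamma\delta g_\gamma(h)=0\ \ (\gamma\in\Gamma),\qquad\delta g_\gamma(h)=0\ \ (\gamma>q'). \tag{8b}$$

This is the closed form of Russak's class, without the further conditions that he imposes at $t^0$. Put

$$\omega=\inf\{Q(h):h\in Y,\ \|h\|=1\}.$$

The inequality (12) of [1] corresponds to $\omega\ge0$. Throughout, the infimum of the empty set is $+\infty$.

Write $P(t)=-H_{uu}(t)$. For $A\subset\{1,\dots,m\}$ let

$$\Lambda(t,A)=\inf\{P(t)(e,e):\ |e|=1,\ \phi^\alpha_u(t)e=0\ \text{ for }\alpha\in A\}.$$

Intervals $I_j$ *shrink to* $t$ if the diameter of $I_j\cup\{t\}$ tends to zero. We call $(t,A)$ an *$r$-pair* if there are intervals $I_j$ shrinking to $t$ such that

$$\mu_\alpha[I_j]=o(|I_j|^r)\qquad\text{for all }\alpha\notin A. \tag{9}$$

The *Legendre constant of order $r$* is

$$\ell_r=\inf\{\Lambda(t,A):(t,A)\text{ is an }r\text{-pair}\}.$$

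We say that $a_0$ is a *minimum of order $r$* if $\Delta g_0(h)\ge0$ for all admissible $h\in X^r$ with $\|h\|_r$ small. Its *growth constant of order $r$* is

$$M_r=\liminf\ \frac{2\,\Delta g_0(h)}{\|h\|^2}\qquad(h\ne0\text{ admissible},\ \|h\|_r\to0).$$

**Theorem 3.1.** *Let $a_0$ be a normal extremal satisfying the assumptions of Section 2. Then*

$$M_r=\min\{\omega,\ell_r\}. \tag{10}$$

*In particular, $\omega\ge0$ and $\ell_r\ge0$ are necessary for a minimum of order $r$. The conditions $\omega>0$ and $\ell_r>0$ are necessary and sufficient for a minimum of order $r$ with quadratic growth in $\|h\|$. The inequality $M_r\ge\min\{\omega,\ell_r\}$ holds without normality and without (2).*

The next theorem evaluates the formula.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1 the following hold.*

*(a) If $r<1$, then $\ell_r=\min_t\Lambda(t,\emptyset)$, and so $M_r=M_0$.*

*(b) Let $u_0$ be $C^\infty$ on each piece. Then so is $\mu$. For a piece $T$ and $t\in T$, let $A_r(t,T)$ be the set of $\alpha$ for which some derivative of $\mu_\alpha|_T$ of order $k$, $1\le k\le r$, is non-zero at $t$. Then*

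$$\ell_r=\inf_{T,\ t\in T}\Lambda\big(t,A_r(t,T)\big).$$

*In particular $M_r$ depends only on the integer part of $r$.*

*(c) If $f$ and $\psi$ are analytic and $u_0$ is analytic on each closed piece, then $M_r=\omega$ for all sufficiently large $r$.*

*(d) Let $m=1$, $r>0$ and $\omega>0$, and let $H_{uu}(t)$ have a positive eigenvalue for every $t$. Then $a_0$ is a minimum of order $r$ if and only if there is $c>0$ with*

$$\mu(t)-\mu(t')\ge c\,(t'-t)^r\qquad(t^0\le t<t'\le t^1). \tag{11}$$

Statement (c) answers our question in the analytic case: Russak's second variation is the exact test for quadratic growth of high order. The following examples show that the order cannot be bounded in advance and that (c) fails for smooth data.

**Example 1.** Minimize

$$\int_0^1\big(\eta(t)x-\tfrac12u^2\big)dt\qquad\text{subject to}\quad\dot x=u,\quad x\ge0,$$

with free ends, where $\eta$ is smooth and positive for $t>0$. Write the integral as a state variable starting at $0$. The arc $x\equiv0$ is a normal extremal with $\mu(t)=\int_t^1\eta$ and $P=-1$. Here $Y=\{0\}$, so $\omega=+\infty$.

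If $\eta=t^{k-1}$ with $k$ a positive integer, the arc is a minimum of order $r$ exactly when $r\ge k$. For $k=1$ the integral models a heavy chain compressed on a table. It is stable against deflections whose curvature is also small, but not against all deflections of small height and slope.

If $\eta=e^{-1/t}$, then $M_r=-1$ for every $r$. The arc is then not a local minimum even in the $C^\infty$ topology.

**Example 2.** Take $\dot x=u\in\mathbb R^2$, the constraints $x^1,x^2\ge0$, and the integrand $t^{j-1}x^1+t^{k-1}x^2+\frac12P(u,u)$ on $[0,1]$, with $j,k$ positive integers and free ends. By (b), the least order for which $x\equiv0$ is a minimum is $\max(j,k)$ when $P=-I$. It is $\min(j,k)$ when $P=\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$.

## 4. An Imbedding Lemma

In this section and the next we use (2) and normality.

**Lemma 4.1.** *(a) There is a bounded linear map $R:Z\to X$ with $\delta\psi(Rd)=d$ which is also bounded from $Z^r$ to $X^r$.*

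*(b) Every $h\in X$ is the limit in $X$ of variations $h_j\in X^r$ such that, for each $\alpha$, the function $\delta\psi^\alpha(h_j)$ vanishes near the set $\{\delta\psi^\alpha(h)=0\}$ and is non-positive near the set $\{\delta\psi^\alpha(h)\le0\}$.*

*Proof.* (a) By (2), the matrix $E=\phi_u^{\mathsf T}(\phi_u\phi_u^{\mathsf T})^{-1}$ is in $B^r$. Since $\phi_u=\psi_xf_u$, the matrix $\psi_x(t^0)$ has a right inverse $E_0$. Let $Rd=(\xi,v)$, where

$$\xi=E_0d(t^0),\qquad v=E(\dot d-\phi_xy),\qquad\dot y=f_xy+f_uv,\qquad y(t^0)=\xi .$$

This is a linear differential equation for $y$ with coefficients in $B^r$, which gives both bounds. By (4), $\delta\psi(Rd)=d$.

(b) Let $d=\delta\psi(h)$. The functions $(d^\alpha-\epsilon)^+-(-d^\alpha-\epsilon)^+$ converge to $d^\alpha$ in the norm of $Z$ as $\epsilon\to0$, because $\dot d^\alpha=0$ almost everywhere on $\{d^\alpha=0\}$. They vanish on $\{|d^\alpha|<\epsilon\}$ and are non-positive on $\{d^\alpha<\epsilon\}$. Extend them by constants and mollify. This gives smooth $d_j\to d$ in $Z$ with the required properties. Now choose $h_j'\in X^r$ converging to $h$ in $X$, and put $h_j=h_j'+R(d_j-\delta\psi(h'_j))$. ∎

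Apply (b) to the variations in the definition of normality, and take linear combinations. We obtain $h^\gamma\in X^r$ ($\gamma\in\Gamma$) and relatively open neighborhoods $N^\alpha$ of $S^\alpha$ such that

$$\delta\psi^\alpha(h^\gamma)=0\ \text{ on }N^\alpha,\qquad\delta g_\beta(h^\gamma)=\delta_{\beta\gamma}\quad(\beta,\gamma\in\Gamma). \tag{12}$$

The sets $N^\alpha$ may be replaced by smaller neighborhoods.

Let $Y^r$ consist of the $h\in Y\cap X^r$ for which each $\delta\psi^\alpha(h)$ is non-positive near $S^\alpha$. Then $Y^r$ is dense in $Y$. Indeed, for $h\in Y$ and $h_j$ as in (b), the variations $h_j+\sum_\gamma\delta g_\gamma(h-h_j)h^\gamma$ lie in $Y^r$ and converge to $h$.

**Lemma 4.2.** *Fix neighborhoods $N^\alpha$ as in (12). Let $h\in X^r$ satisfy (8b) and $\delta\psi^\alpha(h)\le0$ on $N^\alpha$ for all $\alpha$. If $\|h\|_r$ is small enough, there is an admissible $\hat h\in X^r$ with $\|\hat h\|_r\le2\|h\|_r$ such that, uniformly as $\|h\|_r\to0$,*

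$$\|\hat h-h\|=o(\|h\|),\qquad\Delta g_0(\hat h)=\tfrac12Q(h)-\sum_\alpha\int\delta\psi^\alpha(h)\,d\nu_\alpha+o(\|h\|^2). \tag{13}$$

*Proof.* Define

$$F(h)=\big(\zeta(h)-\delta\psi(h),\ (\Delta g_\gamma(h)-\delta g_\gamma(h))_{\gamma\in\Gamma}\big),$$

$$W(d,n)=-Rd+\sum_{\gamma\in\Gamma}\big(\delta g_\gamma(Rd)-n_\gamma\big)h^\gamma .$$

By Lemma 2.1, $WF$ is a smooth map of a neighborhood of $0$ in $X^r$ into $X^r$. It vanishes at $0$ together with its derivative. The contraction principle gives a solution of

$$\hat h=h+WF(\hat h),\qquad\|\hat h\|_r\le2\|h\|_r .$$

The operator $W$ is also bounded from $Z\times\mathbb R^\Gamma$ to $X$. Hence (6) gives $\|\hat h-h\|\le C\|h\|_r\|\hat h\|$, and the first part of (13) follows.

Apply $\delta\psi$ and $\delta g_\gamma$ to the equation for $\hat h$ and use (12). We find

$$\zeta^\alpha(\hat h)=\delta\psi^\alpha(h)\ \text{ on }N^\alpha,\qquad\Delta g_\gamma(\hat h)=\delta g_\gamma(h)\quad(\gamma\in\Gamma).$$

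So the constraint $\psi^\alpha\le0$ holds on $N^\alpha$, and the end conditions with $\gamma\in\Gamma$ hold. The remaining constraints are satisfied by $a_0$ with a positive margin, and they persist for small $h$. The second part of (13) follows from (7) and (8b). ∎

## 5. Proof of the Upper Bound in Theorem 3.1

Let $h\in Y^r$, $h\ne0$. Shrink the $N^\alpha$ if necessary, and apply Lemma 4.2 to $\pi h$ as $\pi\downarrow0$. The integrals in (13) vanish by (8a), so $M_r\le Q(h)/\|h\|^2$. Since $Y^r$ is dense in $Y$, we obtain $M_r\le\omega$.

Next let $(t^*,A)$ be an $r$-pair, with intervals $I_j=[\tau_j,\tau_j+w_j]$ as in (9). Let $e$ be a unit vector such that the numbers $b^\alpha=\phi^\alpha_u(t^*)e$ vanish for $\alpha\in A$. Fix a smooth function $\chi\ge0$, $\chi\not\equiv0$, with compact support in $(0,1)$, and a large integer $n$. With $s=(t-\tau_j)/w_j$, put

$$v_j(t)=\Big(\chi(s)\cos ns+\frac1n\chi'(s)\sin ns\Big)e,\qquad d^\alpha_j(t)=\frac{w_j}n\,\chi(s)\big(b^\alpha\sin ns-|b^\alpha|\big).$$

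Both functions are supported in the interior of $I_j$. Moreover $d_j^\alpha\le0$ for all $\alpha$, and $d^\alpha_j=0$ for $\alpha\in A$. Define

$$h_j^0=(0,v_j),\qquad h^1_j=h^0_j+R\big(d_j-\delta\psi(h^0_j)\big),\qquad h_j=h^1_j-\sum_{\gamma\in\Gamma}\delta g_\gamma(h^1_j)h^\gamma .$$

By Lemma 4.1(a), (12) and scaling,

$$\delta\psi^\alpha(h_j)=d^\alpha_j\ \text{ on }N^\alpha,\qquad\delta g_\gamma(h_j)=0\ \ (\gamma\in\Gamma),\qquad\|h_j\|_r\le C_nw_j^{-r}. \tag{14}$$

In the following estimates $j\to\infty$ with $n$ fixed, and $C$ is independent of $n$. We have $\|h_j^0\|^2=c_nw_j$, where $c_n\to\frac12\int\chi^2>0$ as $n\to\infty$. Also $\max|y_{h^0_j}|=O(w_j)$. Therefore

$$Q(h^0_j)=\big(P(t^*)(e,e)+o(1)\big)\|h^0_j\|^2 .$$

By (4),

$$\frac d{dt}\big(d^\alpha_j-\delta\psi^\alpha(h^0_j)\big)=\big(\phi^\alpha_u(t^*)-\phi^\alpha_u(t)\big)v_j-\frac{|b^\alpha|}n\chi'(s)-\phi^\alpha_xy_{h^0_j}.$$

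Hence $\|h^1_j-h^0_j\|\le(C/n+o(1))w_j^{1/2}$.

The functions $w_j^{-1/2}v_j$ and $w_j^{-1/2}\dot d_j$ are bounded in $L^2$ and have shrinking supports. So $w_j^{-1/2}h^1_j\to0$ weakly in $X$, and $\|h_j-h_j^1\|=o(w_j^{1/2})$. Since $Q$ is a bounded form on $X$, for large $n$ we get

$$\liminf_j\frac{\|h_j\|^2}{w_j}>0,\qquad\limsup_j\frac{Q(h_j)}{\|h_j\|^2}\le P(t^*)(e,e)+\frac Cn. \tag{15}$$

By (9) we can choose $\epsilon_j>0$ with $\epsilon_j\to0$ and $\mu_\alpha[I_j]=o(\epsilon_jw_j^r)$ for all $\alpha\notin A$. Put $\pi_j=\epsilon_jw_j^r$. By (14), Lemma 4.2 applies to $\pi_jh_j$, and $\|\pi_jh_j\|_r\to0$. The integral term in (13) satisfies

$$0\le-\pi_j\sum_{\alpha\notin A}\int d^\alpha_j\,d\nu_\alpha\le C\pi_jw_j\sum_{\alpha\notin A}\mu_\alpha[I_j]=o(\pi_j^2w_j).$$

Thus (13) and (15) give $M_r\le P(t^*)(e,e)+C/n$. Let $n\to\infty$ and take the infimum over $e$ and $(t^*,A)$. This proves $M_r\le\ell_r$, and with it the upper bound.

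The same construction gives the Legendre condition which is contained in Russak's inequality.

**Lemma 5.1.** *If there are intervals $I_j$ shrinking to $t^*$ on which $\mu_\alpha$ is constant for every $\alpha\notin A$, then $\omega\le\Lambda(t^*,A)$.*

*Proof.* In this case $d^\alpha_j$ vanishes on $\operatorname{supp}\nu_\alpha$ for every $\alpha$. So $h_j\in Y$ by (14), and the assertion follows from (15). ∎

## 6. Proof of the Lower Bound in Theorem 3.1

Suppose that $M_r<c<c'<\min\{\omega,\ell_r\}$ with $c,c'$ real. Then there are admissible $h_j=(\xi_j,v_j)\ne0$ with

$$\|h_j\|_r\to0,\qquad2\Delta g_0(h_j)\le c\,\sigma_j^2,\qquad\text{where }\sigma_j=\|h_j\|.$$

In (7), the terms $D(h_j)$ and $-\lambda_\gamma\Delta g_\gamma(h_j)$ are non-negative, and $Q(h_j)=O(\sigma_j^2)$. Hence

$$D(h_j)=O(\sigma_j^2),\qquad\lambda_\gamma\Delta g_\gamma(h_j)=O(\sigma_j^2),\qquad\limsup Q(h_j/\sigma_j)\le c. \tag{16}$$

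Passing to a subsequence, let $h_j/\sigma_j$ converge weakly in $X$ to $\bar h=(\bar\xi,\bar v)$. Then $y_{h_j}/\sigma_j\to y_{\bar h}$ uniformly. Put $\zeta_j=\zeta(h_j)$ and $\bar d=\delta\psi(\bar h)$. By (6), $\zeta_j/\sigma_j\to\bar d$ uniformly, and $\Delta g_\gamma(h_j)/\sigma_j\to\delta g_\gamma(\bar h)$.

Admissibility gives $\bar d^\alpha\le0$ on $S^\alpha$, and (16) gives $\int\bar d^\alpha d\nu_\alpha=0$. This proves (8a) for $\bar h$, and (8b) follows in the same way. So $\bar h\in Y$, and $Q(\bar h)\ge c'\|\bar h\|^2$.

Let $e_j=v_j/\sigma_j-\bar v$. Since $e_j\to0$ weakly in $L^2$,

$$Q(h_j/\sigma_j)=Q(\bar h)+\int P(e_j,e_j)\,dt+o(1),\qquad1=\|\bar h\|^2+\int|e_j|^2dt+o(1).$$

We shall prove that

$$\liminf_j\int\big[P(e_j,e_j)-c'|e_j|^2\big]dt\ge0. \tag{17}$$

This gives $\liminf Q(h_j/\sigma_j)\ge c'$, which contradicts (16).

If $r=0$, every $(t,\emptyset)$ is an $r$-pair, because $\mu$ is continuous. The integrand in (17) is then non-negative. So let $r>0$. For $\theta>0$ and an interval $I$, put

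$$A_\theta(I)=\{\alpha:\mu_\alpha[I]\ge\theta|I|^r\}.$$

We claim that there is $\theta>0$ such that, whenever $I\cup\{t\}$ has diameter at most $\theta$,

$$P(t)(e,e)+\theta^{-1}\sum_{\alpha\in A_\theta(I)}|\phi^\alpha_u(t)e|^2\ge c'|e|^2\qquad(e\in\mathbb R^K). \tag{18}$$

Otherwise, for each $\theta=1/i$ there would be an interval, a time and a unit vector violating (18). Along a subsequence the times converge to some $t^*$, the vectors converge to some $e^*$, and the sets $A_\theta(I)$ equal a fixed $A$. Then $(t^*,A)$ is an $r$-pair. Moreover $\phi^\alpha_u(t^*)e^*=0$ for $\alpha\in A$, and $P(t^*)(e^*,e^*)\le c'$. This contradicts $c'<\ell_r$.

Fix such a $\theta$, and let $0<\epsilon\le\theta$. By Lemma 2.1, $\|\dot\zeta_j\|_r\to0$. For large $j$, Lemma 8.1 below therefore provides sets $A_j(t)=A_\theta(I_{j,t})$, measurable in $t$, such that $I_{j,t}\cup\{t\}$ has diameter at most $\epsilon$ and

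$$\int\sum_{\alpha\in A_j(t)}|\dot\zeta^\alpha_j|^2dt\le\epsilon\Big(\int|\dot\zeta_j|^2dt+D(h_j)\Big)\le C\epsilon\sigma_j^2. \tag{19}$$

The last inequality uses (6) and (16), and $C$ is independent of $\epsilon$.

By (4) and (6),

$$\phi_ue_j-\big(\dot\zeta_j/\sigma_j-\dot{\bar d}\,\big)\to0\quad\text{in }L^2 .$$

If $\alpha\in A_j(t)$, then $I_{j,t}$ meets $\operatorname{supp}\nu_\alpha$. So $t$ belongs to the closed $\epsilon$-neighborhood $U^\alpha_\epsilon$ of that support. Together with (19) this gives

$$\limsup_j\int\sum_{\alpha\in A_j(t)}|\phi^\alpha_ue_j|^2dt\le2C\epsilon+2\sum_\alpha\int_{U^\alpha_\epsilon}|\dot{\bar d}{}^\alpha|^2dt. \tag{20}$$

Since $\bar d^\alpha$ vanishes on $\operatorname{supp}\nu_\alpha$, its derivative vanishes almost everywhere there. The right side of (20) therefore tends to zero with $\epsilon$. By (18), the left side of (17) is at least $-\theta^{-1}$ times the right side of (20). This proves (17).

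Neither (2) nor normality was used. Apart from Lemma 8.1, the proof of Theorem 3.1 is complete.

When $h_j/\sigma_j$ converges strongly, as it does along a subsequence in a regular finite parameter family, (17) is trivial. This explains why the families used in [1] detect $\omega$ but not $\ell_r$.

## 7. Proof of Theorem 3.2

(a) Divide any interval $I$ into $n$ equal parts. One part $I'$ satisfies $\sum_\alpha\mu_\alpha[I']\le n^{-1}\sum_\alpha\mu_\alpha[I]$. So $\sum_\alpha\mu_\alpha[I']/|I'|^r=O(n^{r-1})$, which tends to zero. Since $I$ is arbitrary, every $(t,\emptyset)$ is an $r$-pair.

(b) From $H_u=0$ we get $\mu=pf_uE$, and hence $\dot p=p(f_uE\phi_x-f_x)$. So $p$ and $\mu$ are smooth on each piece.

Take intervals in $T$ with endpoint $t$. Taylor's formula shows that $(t,A_r(t,T))$ is an $r$-pair.

Conversely, let $(t,A)$ be an $r$-pair. If $I_j$ contains a division point, replace it by the longer of its two parts. This preserves (9). After passing to a subsequence we may assume that all $I_j$ lie in one piece $T$. Let $\alpha\in A_r(t,T)$, and let $k\le r$ be the order of the first non-vanishing derivative of $\mu_\alpha|_T$ at $t$. By monotonicity, $-\dot\mu_\alpha(s)\ge c|s-t|^{k-1}$ for $s\in T$ near $t$, with $c>0$. Thus $\mu_\alpha[I_j]\ge c'|I_j|^k$ with $c'>0$, and (9) forces $\alpha\in A$. Hence $\Lambda(t,A)\ge\Lambda(t,A_r(t,T))$.

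(c) The equations in (b) show that $\mu$ is analytic on each closed piece. On a given piece, either $\mu_\alpha$ is constant, or $\dot\mu_\alpha$ has finitely many zeros, each of finite order. For large $r$, therefore, $\alpha\notin A_r(t,T)$ only when $\mu_\alpha$ is constant on $T$. By (b) and Lemma 5.1, $\ell_r\ge\omega$.

(d) If (11) holds, no $(t,\emptyset)$ is an $r$-pair. Lemma 5.1 with $A=\{1\}$ then gives $\ell_r\ge\omega>0$, so $M_r>0$.

If (11) fails, there are intervals with $\mu[I_j]/|I_j|^r\to0$. Either a subsequence shrinks to a point, or a subsequence converges to an interval on which $\mu$ is constant. In both cases some $(t,\emptyset)$ is an $r$-pair. Then $M_r\le\Lambda(t,\emptyset)<0$. ∎

## 8. An Auxiliary Lemma

**Lemma 8.1.** *Let $r,\theta,\epsilon>0$. There is $\rho>0$ with the following property. Let $\zeta\in Z^r$ satisfy $\|\dot\zeta\|_r\le\rho$ and $\zeta^\alpha\le0$ on $S^\alpha$ for all $\alpha$. Then one can assign to each $t$ an interval $I_t$ such that $I_t\cup\{t\}$ has diameter at most $\epsilon$, the set $A_\theta(I_t)$ depends measurably on $t$, and*

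$$\int\sum_{\alpha\in A_\theta(I_t)}|\dot\zeta^\alpha|^2dt\le\epsilon\int|\dot\zeta|^2dt-\epsilon\sum_\alpha\int\zeta^\alpha d\nu_\alpha. \tag{21}$$

*Proof.* Write $z=\dot\zeta$ and $r=k+\sigma$ as in Section 2. By $\operatorname{osc}_Jz$ we mean the diameter of $z(J)$.

*Step 1. A compact class of functions.* Let $\mathcal F$ be the class of $F:[0,1]\to\mathbb R^m$ such that $2^{-r}\le\max|F|\le1$ and $F^{(k)}$ has $\sigma$-Hölder constant at most $1$. Such an $F$ differs by at most $1$ from its Taylor polynomial of degree $k$ at $0$. That polynomial is bounded by $2$, so its coefficients are bounded.

Thus $\mathcal F$ is bounded in $C^{k,\sigma}$ and is equicontinuous. Since $\max|F|\ge2^{-r}$, the integral $\int_0^1|F|^2$ has a positive lower bound on $\mathcal F$. We can therefore fix $n$ such that, for every $F\in\mathcal F$ and each of the $n$ equal parts $J$ of $[0,1]$,

$$(\operatorname{osc}_JF)^2\le\frac\epsilon{4m}\int_0^1|F|^2. \tag{22}$$

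*Step 2. A subdivision adapted to $z$.* Divide each piece into finitely many *initial* intervals of length at most $\epsilon$. Choose $B\ge1$ with $B|I|^r\ge1$ for each of them. Call an interval $I$ in a piece *low* if

$$\max_I|z|\le B\rho|I|^r .$$

The initial intervals are low. Starting with them, bisect an interval if both its halves are low, and otherwise stop.

The stopped intervals are countable in number and do not overlap. A point outside all of them lies in arbitrarily short low intervals, so $z=0$ almost everywhere outside their union. For such a point $t$, take $I_t$ to be an initial interval containing $t$. These points contribute nothing to the left side of (21).

A stopped interval $I=[\tau,\tau+|I|]$ is low and has a half which is not low. Hence the function

$$F(s)=\frac{z(\tau+|I|s)}{B\rho|I|^r}$$

belongs to $\mathcal F$. Divide every stopped interval into $n$ equal parts, called *cells*. By lowness and (22), the cells $J$ satisfy

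$$\max_J|z|\le Bn^r\rho|J|^r,\qquad\sum_J|J|(\operatorname{osc}_Jz)^2\le\frac\epsilon{4m}\int|z|^2dt. \tag{23}$$

*Step 3. Choice of $I_t$ in a cell.* Put $L=2^{m+1}+1$ and divide a cell $J$ into $L$ equal parts. There are $2^m+1$ odd-numbered parts and only $2^m$ subsets of $\{1,\dots,m\}$. So two odd-numbered parts, $J'$ to the left of $J''$, have

$$A_\theta(J')=A_\theta(J'')=:A_J .$$

Their distance is at least $|J|/L$. For $t\in J$ take $I_t=J'$, with either choice at a common endpoint of two cells.

*Step 4. The estimate in a cell.* Let $\alpha\in A_J$, and put

$$a=\max_J|z^\alpha|,\qquad D^\alpha_J=\int_J(-\zeta^\alpha)\,(-d\mu_\alpha).$$

The integrand $-\zeta^\alpha$ is non-negative on the support of the measure $-d\mu_\alpha$. If $a\le2\operatorname{osc}_Jz$, then $a^2|J|\le4|J|(\operatorname{osc}_Jz)^2$.

Otherwise $z^\alpha$ has constant sign on $J$, and $|z^\alpha|\ge a/2$ there. Both $J'$ and $J''$ meet $S^\alpha$, since $\mu_\alpha$ decreases on each of them. If $z^\alpha>0$, comparison with a point of $J''\cap S^\alpha$ gives

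$$\zeta^\alpha\le-\frac{a|J|}{2L}\quad\text{throughout }J'.$$

If $z^\alpha<0$, comparison with a point of $J'\cap S^\alpha$ gives the same bound throughout $J''$. In both cases

$$D^\alpha_J\ge\frac{a|J|}{2L}\cdot\theta\Big(\frac{|J|}L\Big)^r .$$

Using the first inequality of (23), we obtain

$$a^2|J|\le\frac{2L^{r+1}}\theta\cdot\frac a{|J|^r}\,D^\alpha_J\le\frac{2L^{r+1}Bn^r\rho}\theta\,D^\alpha_J .$$

The numbers $L,B,n$ do not depend on $\zeta$ or $\rho$. Choose $\rho$ so that the last coefficient is at most $\epsilon$. Then in all cases

$$\int_J|z^\alpha|^2dt\le4|J|(\operatorname{osc}_Jz)^2+\epsilon D^\alpha_J\qquad(\alpha\in A_J).$$

Sum over $\alpha\in A_J$ and over the cells. The measure $-d\mu_\alpha$ has no atoms and is dominated by $\nu_\alpha$, so $\sum_JD^\alpha_J\le-\int\zeta^\alpha d\nu_\alpha$. Together with the second inequality of (23), this gives (21). ∎

This justifies (19) and completes the proof of Theorem 3.1.
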